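# Gradient ascent from a random lattice finds sphere packings of density $n^{2-o(1)}2^{-n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a performance guarantee for local optimization in the lattice sphere packing problem. For large $n$ and a Haar-random initial lattice in $\mathbb R^n$, the gradient flow of the logarithm of the packing density reaches, with probability tending to one, a density of at least $c\,n^2(\log n)^{-4}2^{-n}$. This is within a logarithmic factor of Klartag's existence bound. The same holds for inexact subgradient methods with small steps, and for a constant-step version of the derivative-free diffusion-map algorithm, which needs polynomially many evaluations of the shortest vector length. For $n^{-1/10}\le r\le c/\log^2 n$, the ascent is optimal up to a constant factor among all deformations of size $r$ of the initial lattice. The proof rests on a restricted isometry property for the tensor squares of almost $n^2$ short vectors of a random lattice.

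**Mathematics Subject Classification:** Primary: 11H31, 52C17, 90C26; Secondary: 11H06, 60D05, 90C56.

## 1. Introduction

A direct way to search for a dense lattice packing is to choose a lattice and deform it in the direction in which its density grows. In Ref. [1], Almeida Gomez, Silva Neto and Zubelli formulate this as the maximization of a locally Lipschitz function on the special linear group. They replace the gradient by a Gaussian kernel estimate built from function values, and recover the optimal lattice densities numerically in dimensions $2$ to $5$. Another local method, based on linear programming, has been run from random initial lattices in dimensions up to $24$. See Refs. [8, 11].

In this article, we ask what density such an ascent attains when the dimension is large. Convergence to a local maximum says little about this. There are already $7\,338\,582$ local maxima in dimension $9$ [5]. Moreover, the root lattice $A_n$ is a local maximum in every dimension [12], and its density is only $n^{-n/2}e^{O(n)}$. Thus, a useful guarantee requires a suitable initial point, and we take a random one.

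A random lattice has density of order $2^{-n}$. Rogers [13] proved that lattices of density $c\,n2^{-n}$ exist, and this bound was refined in Refs. [2, 17]. Klartag [10] raised it to $c\,n^22^{-n}$ by means of an ellipsoid that follows a specially constructed Brownian motion. To our knowledge, gradient ascent was not known to gain more than a constant factor over its random initial lattice.

We show that it gains a factor of at least $c\,n^2/\log^4 n$. The result does not improve the existence bound of Ref. [10]. It shows that this bound is attained, up to logarithms, by the plain gradient method from most initial lattices. Our estimate is uniform on a neighborhood of the initial point. For this reason it applies to the exact flow, to subgradient iterations with small steps, and to the sampled gradient of Ref. [1].

An ascent can stall only when the gradients associated with the shortest vectors have a convex combination close to zero. To exclude this, we must control almost $n^2$ lattice vectors simultaneously, and these vectors are selected by the trajectory. For independent random vectors, the required estimate is a known restricted isometry property [6]. The short vectors of a random lattice are known to resemble independent points when $O(n)$ of them are considered. See Refs. [9, 16]. Beyond $n$ vectors they are linearly dependent, and the higher moment formulas behind those results become difficult to use.

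Our argument uses only first and second moments. We write the random lattice as a Gaussian deformation of a second random lattice. The short vectors of the first lattice are then selected, by about $n^2/2$ independent Gaussian variables, from a much larger set of vectors of the second. That larger set is equidistributed. The idea of using a Gaussian deformation as a source of $n^2$ degrees of freedom comes from Ref. [10]. Here it appears only in the analysis.

The rest of the article is arranged as follows. In Section 2, we fix the notation and state the main result, Theorem 2.1, together with the restricted isometry property, Theorem 2.2. In Section 3, we deduce the first from the second and treat the gradient flow. In Section 4, we treat the derivative-free algorithm, and in Section 5 we list what remains open. Appendices A and B contain the proof of Theorem 2.2.

## 2. Random lattices

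Throughout, $n$ is sufficiently large and $\ell=\log n$. The letters $c,C$ denote positive absolute constants, which may change from line to line. On matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm.

A *random lattice* $\Lambda$ is a lattice of covolume one distributed according to the invariant probability measure on $SL(n,\mathbb R)/SL(n,\mathbb Z)$. We denote by $P(\Lambda)$ its set of primitive vectors, with $y$ and $-y$ identified. For $y\ne0$, we define

$$h(y)=\log \operatorname{Vol}B(0,|y|),\qquad \theta_y=\frac{y}{|y|},\qquad \hat y=\theta_y\theta_y^T-\frac1n\mathrm{Id}.$$

The matrix $\hat y$ lies in the space $\mathcal S_0$ of traceless symmetric matrices, and $\langle \hat x,\hat y\rangle=\langle\theta_x,\theta_y\rangle^2-1/n$. We also write

$$P_H=\{y\in P(\Lambda):h(y)\le H\},\qquad S_T=\sum_{y\in T}\hat y .$$

As in Ref. [1], we regard $SL(n)$ as a Riemannian submanifold of $\mathbb R^{n\times n}$ and start at the identity. The difference is that the matrices act on $\Lambda$ instead of $\mathbb Z^n$. The packing density of $g\Lambda$ is

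$$\Delta(g\Lambda)=2^{-n}e^{F(g)},\qquad F(g)=\min_{y\in P(\Lambda)}F_y(g),\qquad F_y(g)=h(gy).$$

Let $\operatorname{grad}$ denote the Riemannian gradient, and set

$$\mathcal D(g)=\operatorname{conv}\{\operatorname{grad}F_y(g):F_y(g)\le F(g)+n^{-3}\},\qquad \mathcal U=\{g\in SL(n):\|g-\mathrm{Id}\|\le1/\ell\}.$$

A sequence $g_0=\mathrm{Id},g_1,g_2,\dots$ in $SL(n)$ is an *ascent sequence with step $\lambda>0$* if

$$\operatorname{dist}\Big(\frac{g_{j+1}-g_j}{\lambda},\ \mathcal D(g_j)\Big)\le1 \tag{2.1}$$

for every $j\le1/\lambda$ such that $g_0,\dots,g_j\in\mathcal U$. The subgradients and the errors may be chosen adversarially, and $F$ need not increase at each step.

**Theorem 2.1.** *With probability $1-O(n^{-1/3})$, a random lattice $\Lambda$ has the following properties for all $r$ with $n^{-1/10}\le r\le c/\log^2n$.*

*(a) Every ascent sequence with step $\lambda\le n^{-5}$ has a term $g_j$ with*
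$$j\le r^2/\lambda,\qquad \|g_j-\mathrm{Id}\|\le r,\qquad \Delta(g_j\Lambda)\ge c\,n^2r^2\,2^{-n}.$$

*(b) Every $g\in SL(n)$ with $\|g-\mathrm{Id}\|\le r$ satisfies $\Delta(g\Lambda)\le C\,n^2r^2\,2^{-n}$.*

*In particular, every ascent sequence with step $\lambda\le n^{-5}$ reaches the density $c\,n^2(\log n)^{-4}2^{-n}$.*

To state the probabilistic input, we set $L=c_0n/\ell^2$, where $c_0$ is a small absolute constant fixed in Appendix B. We say that $T\subset P(\Lambda)$ is *admissible* if

$$\sum_{y\in T}w(y)^2\le L^2,\qquad\text{where } w(y)=\max\{1,\ h(y)-2\ell\}.$$

Subsets of admissible sets are admissible, and an admissible set has at most $L^2$ elements. The weights allow a few much longer vectors, since a small deformation can make any one of these short.

**Theorem 2.2.** *With probability $1-O(n^{-1/3})$, a random lattice has the following properties.*

*(a) $F(\mathrm{Id})>-\ell$, and $e^H/4\le|P_H|\le e^H$ for every integer $H\ge\ell$.*

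*(b) For every admissible set $T$ and all real numbers $(p_y)_{y\in T}$,*
$$\frac12\sum_{y\in T}p_y^2\le\Big\|\sum_{y\in T}p_y\hat y\Big\|^2\le2\sum_{y\in T}p_y^2. \tag{2.2}$$

The proof is given in Appendices A and B.

## 3. Flows and ascent sequences on $SL(n)$

This section is deterministic. We fix a lattice satisfying the conclusions of Theorem 2.2, and a radius $r$ with $n^{-1/10}\le r\le L/(6n)$.

The Euclidean gradient of $F_y$ is $n\,gyy^T/|gy|^2$, and the normal to $SL(n)$ at $g$ is spanned by $g^{-T}$. Hence

$$\operatorname{grad}F_y(g)=n\,(\widehat{gy}+\gamma\,\mathrm{Id})\,g^{-T} \tag{3.1}$$

for a scalar $\gamma$ depending on $g$ and $y$.

On the ball $\|g-\mathrm{Id}\|\le1/10$ of $\mathbb R^{n\times n}$, the function $F_y$ has gradient of norm at most $2n$ and Hessian of operator norm at most $Cn$. On the same ball, $g^{-T}/\|g^{-1}\|$ is $C$-Lipschitz and $\log\det$ has bounded Hessian. The last fact shows that, for $g,g'\in SL(n)$ in this ball, the normal component of $g'-g$ at $g$ is $O(\|g'-g\|^2)$. Therefore,

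$$\|\operatorname{grad}F_y(g')-\operatorname{grad}F_y(g)\|\le Cn\|g'-g\|, \tag{3.2}$$

$$F_y(g')\le F_y(g)+\langle\operatorname{grad}F_y(g),g'-g\rangle+Cn\|g'-g\|^2. \tag{3.3}$$

### 3.1. A lower bound for the slope

Let $\kappa=2000$, and let $H_*$ be the largest integer with $e^{H_*+\kappa}\le(3nr/\kappa)^2$. Note that $H_*+\kappa\le2\ell$. For integers $H$ with $-\ell\le H\le H_*$, we define

$$r_H=r\,e^{(H-H_*)/8},\qquad s_H=90/r_H .$$

Since $H-H_*\ge-3\ell$, we have $r_H\ge n^{-0.475}$, and thus $90\le s_H\le n$.

**Proposition 3.1.** *Let $H$ be an integer with $-\ell\le H\le H_*$, and let $g\in SL(n)$ satisfy $\|g-\mathrm{Id}\|\le r_H$. Then every convex combination of the vectors $\operatorname{grad}F_y(g)$ with $F_y(g)\le H$ has norm at least $s_H$.*

*Proof.* Let $T=\{y\in P(\Lambda):F_y(g)\le H\}$ and $\rho=3nr_H/\kappa$. We first show that $T$ is admissible and that $|T|\le2\rho^2$.

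The elements of $T$ with $h(y)\le H+\kappa$ have weight $1$. By Theorem 2.2(a), their number is at most
$$\max\{e^{H+\kappa},en\}\le\rho^2\le L^2/4 .$$

Let $T_1$ be the set of the remaining elements. For $y\in T_1$, put $u_y=h(y)-H$, so that $u_y>\kappa$ and $w(y)\le u_y$. The matrix $E=g^Tg-\mathrm{Id}$ satisfies $\|E\|\le2.1\,r_H$. Since $\det g=1$, it also satisfies $\operatorname{tr}E\ge0$. Hence $|g\theta_y|^2\ge1+\langle\hat y,E\rangle$, and

$$u_y\le h(y)-h(gy)\le-\frac n2\log\big(1+\langle\hat y,E\rangle\big)\le n\,|\langle\hat y,E\rangle| .$$

In particular, $u_y^2\le L^2/4$. If $T'\subset T_1$ is admissible, the dual form of the upper bound in Eq. (2.2) gives

$$\sum_{y\in T'}u_y^2\le2n^2\|E\|^2\le9n^2r_H^2\le L^2/4. \tag{3.4}$$

Consequently, $T'$ remains admissible when one more element of $T_1$ is added to it. By induction, $T_1$ is admissible and satisfies Eq. (3.4). Thus $|T_1|\le\rho^2$, and both claims about $T$ follow.

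Now let $(p_y)$ be a probability vector on $T$, and put $M=\sum p_y\widehat{gy}$ and $p'_y=p_y/|g\theta_y|^2$. Then

$$\sum p'_y\,\theta_y\theta_y^T=g^{-1}Mg^{-T}+\frac1n(g^Tg)^{-1}.$$

Taking traceless parts and using the lower bound in Eq. (2.2), we obtain

$$\frac1{2\sqrt{|T|}}\le\Big\|\sum p'_y\hat y\Big\|\le2\|M\|+\frac{3r_H}{n}.$$

Since $\sqrt{|T|}\le L=o(n)$, this gives $\|M\|\ge0.22/\sqrt{|T|}$. The matrix $M$ is orthogonal to $\mathrm{Id}$, so Eq. (3.1) yields

$$\Big\|\sum p_y\operatorname{grad}F_y(g)\Big\|\ge\frac{n\|M\|}{\|g\|_{\rm op}}\ge\frac{n}{5\sqrt2\,\rho}=\frac{\kappa}{15\sqrt2\,r_H}\ge s_H.\qquad\square$$

### 3.2. Ascent sequences

We now convert the slope into an increase of $F$, using the distance identity that is standard for subgradient methods. Let $\eta=n^{-2}$.

**Proposition 3.2.** *Let $(g_j)$ be an ascent sequence with step $\lambda\le n^{-5}$, and let $H$ be an integer with $-\ell\le H\le H_*$. Suppose that $i\le1/(2\lambda)$, that $g_0,\dots,g_i\in\mathcal U$, and that*
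$$\|g_i-\mathrm{Id}\|\le r_H,\qquad F(g_i)<H-1 .$$
*Then there is $j\le2\eta/(\lambda s_H)$ such that $g_i,\dots,g_{i+j}$ lie within distance $\eta$ of $g_i$ and*
$$F(g_{i+j})\ge F(g_i)+\eta s_H/8 .$$

*Proof.* Put $z_j=g_{i+j}-g_i$ and $v_j=(z_{j+1}-z_j)/\lambda$. Let $N$ be the first index with $\|z_N\|>\eta$.

For $j<N$, we have $\|v_j\|\le3n$, and every $y$ occurring in $\mathcal D(g_{i+j})$ satisfies $F_y(g_i)\le H$. By Eqs. (2.1) and (3.2), the vector $v_j$ is within distance $2$ of the convex hull considered in Proposition 3.1 at the point $g_i$. The same holds for averages of these vectors. Hence $\|z_j\|\ge j\lambda(s_H-2)$ for $j\le N$. It follows that $N$ is finite and $N\lambda\le2\eta/s_H$.

Let $\Gamma=\max_{0\le j<N}\big(F(g_{i+j})-F(g_i)\big)$. For $j<N$ and $y$ occurring in $\mathcal D(g_{i+j})$, Eq. (3.3) gives

$$F(g_i)\le F_y(g_i)\le F(g_{i+j})+n^{-3}-\langle\operatorname{grad}F_y(g_{i+j}),z_j\rangle+Cn\eta^2 .$$

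Therefore $\langle v_j,z_j\rangle\le\Gamma+\eta+Cn^{-3}$, and

$$\eta^2<\|z_N\|^2=\sum_{j<N}\big(2\lambda\langle v_j,z_j\rangle+\lambda^2\|v_j\|^2\big)\le2N\lambda(\Gamma+2\eta)\le\frac{4\eta}{s_H}(\Gamma+2\eta).$$

Thus $\Gamma\ge\eta s_H/4-2\eta\ge\eta s_H/8$. $\square$

*Proof of Theorem 2.1.* (a) Starting with $i=0$, we apply Proposition 3.2 with $H=\lfloor F(g_i)\rfloor+2$ and replace $i$ by $i+j$. We repeat this as long as $H\le H_*$. The values of $H$ do not decrease, and they exceed $-\ell$ by Theorem 2.2(a).

A given value of $H$ is used at most $8/(\eta s_H)+1\le9/(\eta s_H)$ times. These uses account for a displacement of at most $9/s_H=r_H/10$, and for at most $18/(\lambda s_H^2)$ steps. Moreover,

$$\sum_{H'\le H}\frac{r_{H'}}{10}<r_H,\qquad\sum_{H\le H_*}\frac{18}{s_H^2}<r^2 .$$

Hence the hypotheses of Proposition 3.2 hold at every stage. The procedure ends after at most $r^2/\lambda$ steps, within distance $r$ of the identity, at a point where $F\ge H_*-1$. Finally, $e^{H_*-1}\ge c\,n^2r^2$.

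(b) Let $K=\lceil n^2r^2\rceil$ and $H=\lceil\log4K\rceil$, so that $\ell\le H\le2\ell$. By Theorem 2.2(a), there is a set $T\subset P_H$ with $K$ elements. It is admissible, so $\|S_T\|\le\sqrt{2K}$. Let $E=g^Tg-\mathrm{Id}$. Its eigenvalues $e_i$ satisfy $|e_i|\le1/2$ and $\sum\log(1+e_i)=0$. Hence $\operatorname{tr}E\le\|E\|^2$, and

$$\frac1K\sum_{y\in T}|g\theta_y|^2=1+\frac{\operatorname{tr}E}{n}+\frac{\langle S_T,E\rangle}{K}\le1+\frac4n. \tag{3.5}$$

Thus some $y\in T$ has $h(gy)\le H+2$, which proves (b). $\square$

### 3.3. The gradient flow

A *gradient curve* is a locally absolutely continuous curve $g(\tau)$ in $SL(n)$, with $g(0)=\mathrm{Id}$, such that for almost every $\tau$

$$g'(\tau)\in\operatorname{conv}\{\operatorname{grad}F_y(g(\tau)):F_y(g(\tau))=F(g(\tau))\}. \tag{3.6}$$

**Corollary 3.1.** *With probability $1-O(n^{-1/3})$ over $\Lambda$, every gradient curve satisfies*
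$$\Delta(g(\tau)\Lambda)\ge c\,n^2(\log n)^{-4}2^{-n}\qquad\text{for all }\tau\ge1 .$$
*The same bound holds for any limit lattice of the curve.*

*Proof.* Near the identity, the speed of the curve is at most $2n$. By Eq. (3.2), the points $g(jn^{-6})$ form an ascent sequence with step $n^{-6}$. Hence the stated density is reached before time $1$.

At a time where $g$ and $F\circ g$ are differentiable, each $F_y\circ g$ occurring in Eq. (3.6) touches $F\circ g$ from above, so the two have the same derivative. Taking the convex combination gives $(F\circ g)'=\|g'\|^2$ almost everywhere. Thus the density never decreases. $\square$

**Remark.** The exponent $2$ cannot be improved by any deformation with $\|g-\mathrm{Id}\|\le1/5$. Indeed, let $T=P_{\log(n^2\ell)}$. By Eqs. (A.1) and (A.2) below, with probability $1-O(1/\ell)$ we have $|T|\ge n^2\ell/4$ and $\|S_T\|\le n\ell$. The identity in Eq. (3.5) then gives $\Delta(g\Lambda)\le Cn^2(\log n)2^{-n}$ for all such $g$.

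## 4. Algorithm Development

We now consider the derivative-free iteration used for sphere packing in Ref. [1]. We keep its gradient estimator and its retraction $\beta(g)=|\det g|^{-1/n}g$, in which the first column is negated if $\det g<0$. We apply it to $F$, with a constant step and a fixed number of iterations.

**Algorithm 1** (Diffusion-map ascent with constant step)

**input** A lattice $\Lambda$ of covolume one, a sample size $m\ge1$, and a parameter $0<t\le n^{-6}$.

1. Set $g\gets\mathrm{Id}$.
2. Repeat $n^{17}$ times:
   - Draw independent standard Gaussian matrices $G_1,\dots,G_m$, each conditioned on $\|G_i\|\le2n$, and set $x_i\gets\beta(g+tG_i)$.
   - Set $\mathcal V\gets\frac1m\sum_i(x_i-g)\big(F(x_i)-F(g)\big)$.
   - Set $g\gets\beta(g+n^{-17}\,\mathcal V/t^2)$.

**return** the iterate with the largest value of $F$.

The exponents have not been optimized. Each evaluation of $F$ is a shortest vector computation, so it is the number of evaluations that is polynomial for fixed $m$, and not the running time.

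**Proposition 4.1.** *For a random lattice $\Lambda$, with probability $1-O(n^{-1/3})$ the output $g$ of Algorithm 1 satisfies $\Delta(g\Lambda)\ge c\,n^2(\log n)^{-4}2^{-n}$.*

*Proof.* We show that every $n^9$-th iterate forms an ascent sequence with step $n^{-8}$, except with probability $e^{-cn}$.

Near the identity, $\tilde F=F\circ\beta$ is the minimum of the functions $\tilde F_y(g)=h(gy)-\log\det g$. Their Euclidean gradients $\nabla\tilde F_y(g)=n\,\widehat{gy}\,g^{-T}$ have norm at most $2n$ and are $Cn$-Lipschitz. The first two derivatives of $\beta$ are bounded by $C$, and at $g\in SL(n)$ its derivative is the projection

$$D\beta_g(G)=G-\tfrac1n\langle g^{-T},G\rangle\,g .$$

Fix $g\in SL(n)$ with $\|g-\mathrm{Id}\|\le2/\ell$. Let $W$ be the increment of one iteration from $g$, divided by $n^{-17}$. Taylor's formula gives

$$W=\frac1m\sum_iD\beta_g(G_i)\,\frac{\tilde F(g+tG_i)-\tilde F(g)}{t}+o(1),\qquad\|W\|\le Cn^3 .$$

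Let $\omega\,e^{-\|u\|^2/2}$ be the density of $G_i$ on the ball $\|u\|\le2n$, and put $\varphi(u)=\omega\,(e^{-\|u\|^2/2}-e^{-2n^2})_+$. Integration by parts gives

$$\mathbb E\Big[G_i\,\frac{\tilde F(g+tG_i)-\tilde F(g)}t\Big]=\int\nabla\tilde F(g+tu)\,\varphi(u)\,du,\qquad\int\varphi=\frac{\mathbb E\|G_i\|^2}{n^2}=1-O(e^{-cn^2}).$$

Hence $\mathbb EW$ is within $o(1)$ of a convex combination of vectors $D\beta_g(\nabla\tilde F_y(g))$ with $F_y(g)\le F(g)+Cn^{-4}$. Furthermore,

$$D\beta_g(\nabla\tilde F_y)-\operatorname{grad}F_y=n\,\langle\widehat{gy},\,g^{-T}g^{-1}-\mathrm{Id}\rangle\Big(\frac{g^{-T}}{\|g^{-1}\|^2}-\frac gn\Big).$$

The scalar factor is $O(n/\ell)$ and the matrix has norm $O(1/(n\ell))$, so this difference is $o(1)$.

Now consider $n^9$ consecutive iterations starting at $\bar g\in\mathcal U$. They stay within $Cn^{-5}$ of $\bar g$. By Eq. (3.2), the conditional mean of each $W$ is within $o(1)$ of the convex set $\mathcal D(\bar g)$. We apply Azuma's inequality to each matrix entry, with accuracy $1/(2n)$. Except with probability $e^{-cn}$, the average of the $W$ is then within $1/2$ of the average of their conditional means. This gives Eq. (2.1) with $\lambda=n^{-8}$. A union bound over the blocks and Theorem 2.1 complete the proof. $\square$

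## 5. Conclusions

We have shown that gradient ascent from a random lattice, including a derivative-free version, produces packings within a factor $O(\log^4n)$ of Klartag's bound.

Three questions remain open. The first is whether the logarithmic factor can be removed. The second is to bound from above the density at which the flow finally stops, since our upper bounds hold only near the initial lattice. The third is to analyze the ascent started at $\mathbb Z^n$, which is the initial point used in Ref. [1].

## Appendix A. Review of mean value formulas

Let $n\ge3$. The formulas of Siegel [15] and Rogers [14] for primitive vectors state that

$$\mathbb E\sum_{y\in P(\Lambda)}\phi(y)=\frac1{2\zeta(n)}\int\phi,\qquad\mathbb E\sum_{x\ne y\in P(\Lambda)}\psi(x,y)=\frac1{(2\zeta(n))^2}\iint\psi, \tag{A.1}$$

for bounded measurable functions with compact support that are even in each variable. Consequently, if $\phi$ takes values in a Euclidean space,

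$$\mathbb E\,\Big\|\sum_{y\in P(\Lambda)}\phi(y)-\frac1{2\zeta(n)}\int\phi\Big\|^2=\frac1{2\zeta(n)}\int\|\phi\|^2. \tag{A.2}$$

We also use two estimates for a uniform unit vector $\theta$. The first is the cap bound $\mathbb P(|\theta_1|\ge s)\le2e^{-ns^2/2}$. The second is that, for $U\in\mathcal S_0$ with $\|U\|=1$ and every integer $d\ge1$,

$$\mathbb E\langle\hat\theta,U\rangle^{2d}\le(3d/n)^{2d}. \tag{A.3}$$

To see this, let $G$ be a standard Gaussian vector. The variable $G^TUG$ has $L^2$ norm $\sqrt2$, so by hypercontractivity [7, Theorem 5.10] its $L^{2d}$ norm is at most $(2d-1)\sqrt2$. Now Eq. (A.3) follows from the independence of $|G|$ and $G/|G|$, together with $\mathbb E|G|^{4d}\ge n^{2d}$.

We say that $\Lambda$ is *regular above $H_0$* if the following hold for every integer $H\ge H_0$.

- **(R1)** $e^H/4\le|P_H|\le e^H$.
- **(R2)** Distinct $x,y\in P_H$ satisfy $|\langle\hat x,\hat y\rangle|\le8H/n$.
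- **(R3)** For every integer $1\le d\le H/(8\ell)$ and every $U\in\mathcal S_0$ with $\|U\|=1$, at most $e^{H-2d}$ elements $y\in P_H$ satisfy $|\langle\hat y,U\rangle|\ge9d/n$.

**Lemma A.1.** *If $H_0\ge\ell$, a random lattice is regular above $H_0$ with probability at least $1-4e^{-H_0/3}$.*

*Proof.* Fix $H$, and let $M_d=\sum_{y\in P_H}\hat y^{\otimes2d}$. By Eq. (A.2) and Chebyshev's inequality, except with probability $(H+1)e^{-H/2}$ we have

$$\|M_d-\mathbb EM_d\|\le e^{3H/4}\qquad\text{for all }0\le d\le H .$$

The case $d=0$ gives (R1). For $d\ge1$, we pair $M_d$ with $U^{\otimes2d}$ and use Eq. (A.3) to get

$$\sum_{y\in P_H}\langle\hat y,U\rangle^{2d}\le\tfrac12e^H(3d/n)^{2d}+e^{3H/4}.$$

If $H\ge8d\ell$, then $n^{2d}\le e^{H/4}$. Hence the number of vectors in (R3) is at most $e^H(\frac12\,9^{-d}+81^{-d})\le e^{H-2d}$.

By Eq. (A.1) and the cap bound, the expected number of pairs violating (R2) is at most $e^{2H}e^{-4H}$. The total probability of failure at level $H$ is therefore at most $e^{-H/3}$. Summing over $H$ proves the lemma. $\square$

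## Appendix B. Proof of the restricted isometry property

Let $\varepsilon>0$ be a small absolute constant, and put $\delta=\varepsilon/\ell$ and $c_0=\varepsilon^2$. Thus $L=\delta^2n$. In this appendix, $C$ and the implied constants do not depend on $\varepsilon$, and $n$ is large in terms of $\varepsilon$.

**Lemma B.1.** *With probability $1-O(n^{-1/3})$, all disjoint sets $I,J\subset P(\Lambda)$ with admissible union satisfy*
$$|\langle S_I,S_J\rangle|\le\delta\sqrt{|I||J|}. \tag{B.1}$$

*Proof.* For $K\le L^2$, let $\mathcal E_K$ be the event that $\Lambda$ is regular above $\ell$, that Eq. (B.1) fails for some such pair, and that the least value of $|I|+|J|$ among failing pairs is $K$. By Lemma A.1, it suffices to prove that $\mathbb P(\mathcal E_K)\le n^{-9}$. Define

$$b=\frac L{\sqrt K}+2\ell,\qquad d=\lceil100\,b\rceil,\qquad a=16\,d\,\ell .$$

In Steps 1 to 3, we fix $\Lambda\in\mathcal E_K$ and a failing pair with $|I|\ge|J|$ and $|I|+|J|=K$. We put $T=I\cup J$.

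**Step 1. Size of the parameters.** By (R2), distinct $x,y\in T$ satisfy $|\langle\hat x,\hat y\rangle|\le8(w(x)+w(y)+2\ell)/n$. By admissibility, $\sum_{x\in T'}w(x)\le L\sqrt{|T'|}$ for every $T'\subset T$. Summing over $I\times J$ gives

$$|\langle S_I,S_J\rangle|\le\frac{16Kb}{n}\sqrt{|I||J|}.$$

Hence $Kb>\delta n/16$. In particular, $K\ge4$ and $aK\ge\delta n$.

If $L/\sqrt K\ge2\ell$, then $Kb^2\le4L^2$, and thus $b\le64\delta^3n$. Otherwise $b\le4\ell$, and the same bound holds. Also $b\sqrt K\le3\ell L$, because $K\le L^2$. It follows that

$$\frac an\le C\varepsilon\delta^2,\qquad\frac{aK}{n^2}\le C\varepsilon^2\delta^2,\qquad\frac{d\sqrt K}{n}\le C\varepsilon\delta. \tag{B.2}$$

**Step 2. Consequences of minimality.** Let $T'$ be a proper subset of $T$, and let $I'$ be a uniformly random subset of $T'$. By the minimality of $K$,

$$\Big|\sum_{x\ne y\in T'}\langle\hat x,\hat y\rangle\Big|=4\,\big|\mathbb E\langle S_{I'},S_{T'\setminus I'}\rangle\big|\le2\delta|T'| .$$

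Averaging over the subsets with $K-1$ elements gives the bound $3\delta K$ for $T$ itself. Therefore,

$$\big|\,\|S_{T'}\|^2-|T'|\,\big|\le4\delta|T'|\qquad\text{for all }T'\subset T. \tag{B.3}$$

If $I'\subset I$ and $|I'|\ge3|I|/4$, then Eq. (B.1) holds for the pair $I\setminus I'$, $J$. Thus

$$|\langle S_{I'},S_J\rangle|>\frac\delta2\sqrt{|I||J|}. \tag{B.4}$$

**Step 3. A Gaussian deformation.** Let $Z$ be a centered Gaussian vector in $\mathcal S_0$, independent of $\Lambda$, with variance $2a/n^2$ in each unit direction. For $x\in T$, define

$$\nu_x=n\langle\hat x,Z\rangle,\qquad q_x=|Z\theta_x|^2-\langle\theta_x,Z\theta_x\rangle^2 .$$

We claim that, with probability at least $1/2$, the following all hold:

$$\|Z\|\le C\sqrt a,\qquad\|Z\|_{\rm op}\le C\sqrt{a/n},\qquad\Big|\sum_{x\in T}\nu_x\Big|\le\delta aK,$$

$$\nu_x\ge-a/2\quad\text{and}\quad|nq_x/a-1|\le\delta\qquad\text{for all }x\in T.$$

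The first two bounds follow from Markov's inequality and the standard estimates for the expected norms of a symmetric Gaussian matrix. The third follows from Chebyshev's inequality, since the variance is at most $4aK$ by Eq. (B.3), and $aK\ge\delta n$. Next, $\mathbb P(\nu_x<-a/2)\le e^{-a/16}$, and $a\ge\ell^2$. Finally, by rotation invariance, $n^2q_x/a$ is a chi-square variable with $n-1$ degrees of freedom, so the last condition fails with probability at most $2e^{-c\delta^2n}$. A union bound over $x\in T$ proves the claim.

Assume these bounds. Write $g=e^Z$, $x'=gx$, and $S'_{T'}=\sum_{x\in T'}\widehat{x'}$. By Eq. (B.2), we have $\|Z\|_{\rm op}\le C\sqrt\varepsilon\,\delta\le\delta$.

*Lengths.* The function $f(s)=h(e^{sZ}x)$ satisfies $f'(0)=\nu_x$ and $f'(1)=n\langle\widehat{x'},Z\rangle$. Moreover, $f''(s)$ is $2n$ times the variance of the spectral measure of $Z$ at the unit vector $e^{sZ}x/|e^{sZ}x|$. For $0\le s\le1$, this measure has density between $e^{-4\delta}$ and $e^{4\delta}$ with respect to the one at $s=0$, whose variance is $q_x$. Hence $f''(s)=2a(1+O(\delta))$, and

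$$h(x')=h(x)+\nu_x+a+O(\delta a),\qquad n\langle\widehat{x'},Z\rangle=\nu_x+2a+O(\delta a).$$

Set $H_x=\lceil2\ell+w(x)+\nu_x+a+C\delta a\rceil$. After enlarging $C$, we obtain

$$H_x\ge\max\{h(x'),a/2\},\qquad\sum_{x\in T}H_x\le K(a+b+C\delta a), \tag{B.5}$$

$$n\langle S'_T,Z\rangle\ge2aK(1-C\delta). \tag{B.6}$$

*Directions.* Let $T'\subset T$, and let $\alpha_x=|g\theta_x|^{-2}=1+O(\|Z\|_{\rm op})$. Then $S'_{T'}$ is the traceless part of

$$g\Big(\sum_{x\in T'}\alpha_x\hat x\Big)g+\frac1n\Big(\sum_{x\in T'}\alpha_x\Big)(g^2-\mathrm{Id}).$$

A vector with entries in $[0,1]$ is a convex combination of indicator vectors. Applying this to the positive and negative parts of $(\alpha_x-1)$, after rescaling, and using Eq. (B.3), we get $\|\sum_{T'}(\alpha_x-1)\hat x\|\le C\|Z\|_{\rm op}\sqrt{|T'|}$. Together with Eq. (B.2), this yields

$$\|S'_{T'}-S_{T'}\|\le C\Big(\|Z\|_{\rm op}+\frac{\sqrt K\,\|Z\|}{n}\Big)\sqrt{|T'|}\le C\sqrt\varepsilon\,\delta\sqrt{|T'|}.$$

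For small $\varepsilon$, it follows that $0<\|S'_J\|\le2\sqrt{|J|}$ and

$$\|S'_T\|^2\le(1+C\delta)K. \tag{B.7}$$

It also follows that Eq. (B.4) holds for the primed sums, with $\delta/4$ in place of $\delta/2$. Hence more than $|I|/4$ elements $x\in I$ satisfy $|\langle\widehat{x'},S'_J\rangle|>\frac\delta4\sqrt{|J|/|I|}$, since otherwise the remaining elements would form a set $I'$ violating that inequality. By Eq. (B.2), at least $K/8$ elements $x\in I$ therefore satisfy

$$|\langle\widehat{x'},S'_J\rangle|\ge\frac{\delta}{8\sqrt K}\|S'_J\|\ge\frac{9d}n\|S'_J\|>0. \tag{B.8}$$

**Step 4. Counting in the deformed lattice.** Now let $\Lambda$ be random again, and put $\Lambda'=e^Z\Lambda$. For each fixed $Z$, the matrix $e^Z$ has determinant one, so $\Lambda'$ has the invariant distribution. Thus $\Lambda'$ is a random lattice *independent of $Z$*.

Call a $K$-element set $R\subset P(\Lambda')$ *special* if, with the constants of Step 3, the following hold.

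1. There are integers $H_y\ge\max\{h(y),a/2\}$, for $y\in R$, with sum at most $K(a+b+C\delta a)$.
2. There is $R_0\subset R$ with $S_{R_0}\ne0$ such that $|\langle\hat y,S_{R_0}\rangle|\ge\frac{9d}n\|S_{R_0}\|$ for at least $K/8$ elements $y\in R\setminus R_0$.
3. $\|S_R\|^2\le(1+C\delta)K$.

This notion depends only on $\Lambda'$ and $K$. By Eqs. (B.5)–(B.8), with probability at least $\frac12\mathbb P(\mathcal E_K)$ there is a special set $R$ such that

$$n\langle S_R,Z\rangle\ge2aK(1-C\delta). \tag{B.9}$$

We bound the same probability from above. Fix a lattice $\Lambda'$ that is regular above $a/2=8d\ell$, and count its special sets as ordered lists.

For each position, we choose the integer $H_y$, which is at most $n^2$ by Eq. (B.2). We also choose one of three labels, according to whether the element lies in $R_0$, is one of the correlated elements in condition 2, or neither. This gives at most $(3n^2)^K$ choices.

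We then choose the vectors, starting with those of $R_0$. By (R1), each has at most $e^{H_y}$ possibilities. Once $R_0$ is chosen, (R3) leaves at most $e^{H_y-2d}$ possibilities for each correlated element. The number of special sets is therefore at most

$$(3n^2)^K\exp\big(K(a+b+C\delta a)-dK/4\big).$$

For a fixed special set, $n\langle S_R,Z\rangle$ is a centered Gaussian variable with variance at most $2aK(1+C\delta)$. Hence Eq. (B.9) has probability at most $\exp(-aK+3C\delta aK)$.

In the union bound, the two terms $aK$ cancel. Since $\delta a=16\varepsilon d$ and $\log(3n^2)+b\le3b\le0.03\,d$, what remains is at most

$$\exp\big(Kd\,(0.03+C\varepsilon-0.25)\big)\le e^{-Kd/8},$$

provided $\varepsilon$ is small. Applying Lemma A.1 to $\Lambda'$ and recalling that $d\ge200\ell$, we conclude that

$$\tfrac12\,\mathbb P(\mathcal E_K)\le4e^{-a/6}+e^{-Kd/8}\le n^{-10}.\qquad\square$$

*Proof of Theorem 2.2.* Part (a) follows from Lemma A.1 and from the bound $\mathbb P(F(\mathrm{Id})\le-\ell)\le\mathbb E|P_{-\ell}|\le1/n$.

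For part (b), we pass from indicator vectors to general coefficients as in Refs. [3, 4]. Assume Eq. (B.1), and let $T$ be admissible, so that $1+\log|T|\le3\ell$. A vector with entries $p_1\ge\dots\ge p_k>0$ equals $\sum_j(p_j-p_{j+1})\mathbf 1_{\{1,\dots,j\}}$, where $p_{k+1}=0$. Moreover,

$$\sum_j(p_j-p_{j+1})\sqrt j\le\sum_j\frac{p_j}{\sqrt j}\le|p|\sqrt{1+\log k}.$$

We apply this to the positive and negative parts of two vectors $p,p'\in\mathbb R^T$ with disjoint supports. Then Eq. (B.1) gives

$$\Big|\Big\langle\sum p_y\hat y,\sum p'_y\hat y\Big\rangle\Big|\le6\,\delta\ell\,|p||p'|=6\varepsilon\,|p||p'| .$$

Splitting $T$ at random, as in Step 2, we obtain for every $p\in\mathbb R^T$

$$\Big|\,\Big\|\sum p_y\hat y\Big\|^2-\Big(1-\frac1n\Big)|p|^2\Big|\le12\varepsilon\,|p|^2 .$$

For small $\varepsilon$, this proves Eq. (2.2). $\square$
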